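# Instance-Optimal Boundary Estimation With a Mobile Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile sensor must find all edges of a square grid that cross a closed boundary, using noiseless inside/outside measurements. The inside and the outside are each connected in the grid, and one crossing edge is given. The Cut Pursuit algorithm of Stalley, Wang, Dasarathy, and Lipor comes with constant-factor guarantees on samples and distance. We replace these factors by additive terms. If the $n$ crossing edges split into $k$ locally straight arcs, our algorithm exceeds both the fewest samples and the shortest distance possible on that instance by $O(k\log(2n/k))$ in grid units. For distance, this order cannot be improved, even with randomization. For a fixed boundary satisfying a mild regularity condition, such as one made of finitely many convex or concave arcs, both ratios to the optimum tend to one as the grid is refined. The limiting distance is then at most $2.041$ times the boundary length $L$. For any rectifiable boundary at least four cell widths long, the algorithm takes at most $2n$ samples and travels at most $3.6L$ plus five cell widths.**

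***Index Terms*—Active learning, boundary estimation, digital geometry, mobile sensing.**

## I. Introduction

A vehicle mapping the edge of a wildfire or a pollutant plume spends time on both measurement and travel. Stalley, Wang, Dasarathy, and Lipor [1] model this task as recovering the set $C$ of *cut edges* in a grid of spacing $1/w$. For their Cut Pursuit (CuP) algorithm they state bounds of $2|C|$ samples and distance $4L$, where $L$ is the boundary length [1, Thms. 2 and 3].

These bounds leave open whether a constant-factor loss is the price of not knowing the boundary. We show that, for regular closed boundaries and exact labels, it is not. The idea is to predict the next cut edge from the digital line formed by the previous ones, and to cross a cell diagonally when the prediction calls for it.

We first prove a worst-case distance bound of $3.6L+5/w$ for $L\ge4/w$ (Theorem 1). We then show that both costs are within an additive term of their optimal values on each instance (Theorem 2), and that this term has the best possible order for distance (Theorem 3). Finally, we compute the limiting costs for regular boundaries (Theorem 4). Like CuP, the algorithm uses $O(1)$ operations per cell.

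## II. Problem Formulation & Related Work

Let $B$ be a compact region bounded by a Jordan curve of finite length $L$. This is the case in [1] where the level set lies inside the sampling region, so we extend the grid $G_w$ over the plane. A vertex $v$ has label $g(v)=1$ if $v\in B$ and $g(v)=0$ otherwise. The cut set $C$ consists of the edges whose endpoints have different labels, and $n=|C|$.

A labeling is *admissible* if its inside vertices form a finite, nonempty, connected set and its outside vertices are connected. An algorithm is given one cut edge and its labels, with the sensor at an endpoint. It samples vertices, moving between them in straight lines. It is *valid* if it outputs $C$ for every admissible labeling.

Write $N$ for the number of samples and $D$ for the distance traveled. For a given input, let $N^*$ and $D^*$ be the least values attained by any valid algorithm. The two minimizers may differ, and each may be tailored to that input.

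### A. Related Work

The closest result is [1], which builds on the $S^2$ algorithm [2]. Distance-penalized search along transects is studied in [3]. Dani, Islam, and Saia [4] sketch a boundary with two robots using order-optimal distance and rotation. We know of no earlier result attaining $N^*$ and $D^*$ to first order.

Several of our tools are classical. The lines with a given digitization form a convex polygon with at most four vertices in parameter space [5], [6], and the measure of this polygon is used for contour analysis in [7]. Our predictor applies the halving algorithm (see [8]) to it. Shortest separating polygons go back to [9], and [10] bounds the number of cells met by a curve of given length. The two-coloring argument in Lemma 2 is the usual obstruction to Hamiltonian paths in grids [11].

## III. Algorithm Description & Analysis

In this description and in the proofs, lengths are in grid units unless $w$ appears.

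For an admissible labeling, $C$ is a minimal edge cut of a plane graph, so its dual is a simple cycle. We can therefore list the cut edges cyclically as $e_1,\dots,e_n$, with distinct cells $c_1,\dots,c_n$ such that the cut edges of $c_i$ are exactly $e_i$ and $e_{i+1}$. The cell is *straight* if these edges are parallel. Otherwise it is a *turn*, and their common vertex is its *pivot*.

On entering $c_i$, the sensor stands at an endpoint $a$ of $e_i=ab$. Let $a'$ and $b'$ be the other corners of $c_i$, adjacent to $a$ and $b$ respectively. The cell is a *near turn* if $g(a')\ne g(a)$, a *far turn* if $g(b')\ne g(b)$, and straight otherwise. We use two kinds of move.

* **Plain move.** Sample $a'$. Stop if the cell is a near turn. Also stop if $b'$ is a corner of one of the previous five cells and $g(b')=g(b)$. Otherwise sample $b'$.
* **Gamble.** Go diagonally to $b'$ and sample it. Stop if the cell is a far turn. Otherwise record a *miss*, go to $a'$, and complete the plain move without resampling $b'$.

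Both moves determine all four labels of $c_i$ with at most two samples. Both end at the same endpoint of $e_{i+1}$, and after a turn this endpoint is not the pivot. A plain move has length 1 or 2. A gamble shortens a far turn from 2 to $\sqrt2$, while a miss adds $\sqrt2$.

To decide when to gamble, we predict the bit $s_i$ that equals 1 when $e_{i+1}$ is horizontal. The bits are read in phases. If the current phase has $j$ bits, with partial sums $H_1,\dots,H_j$, we maintain
$$\Pi=\{(\alpha,\beta)\in(0,1)^2:\ H_t<\alpha t+\beta<H_t+1\text{ for }1\le t\le j\}.$$
The two values of the next bit split $\Pi$ along a line, and we predict the value whose part has larger area. If the observed bit leaves $\Pi$ empty, it becomes the first bit of a new phase. Since $\Pi$ has at most four vertices [5], [6], an update takes $O(1)$ arithmetic operations.

**Algorithm 1: Predictive Cut Pursuit (PCuP).**

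```
Input: cut edge e_1, with the sensor at one endpoint
for i = 1, 2, ... until the exit edge is e_1 do
    if the predicted exit edge is perpendicular to e_i,
       and the most recent pivot exists and has label g(a),
       and i ≥ 100, with no miss in the last 99 cells
    then gamble
    else make a plain move
    record e_{i+1} and update the predictor
end for
```

### A. Theoretical Results

All results use the connectivity assumption of [1].

*Assumption 1:* The graph $G_w\setminus C$ has exactly two components. Equivalently, $g$ is admissible.

The curve $\partial B$ may cross any edge repeatedly, including edges outside $C$.

**Theorem 1:** *Under Assumption 1, PCuP recovers $C$ with $N\le2|C|$. If $L\ge4/w$, then $D\le3.6L+5/w$.*

*Proof:* Correctness and the sample bound follow from the description above. If $n\le8$, then $D\le16$ in grid units, which suffices.

Suppose $n>8$. Let the *weight* $\omega(e_i)$ be the length of the plain move in $c_i$, except that $\omega(e_i)=1$ for $i\le5$. Put $W=\sum_i\omega(e_i)\ge n$. There are at most $n/100$ misses, so Lemma 1 gives
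$$D\le\Bigl(1+\frac{\sqrt2}{100}\Bigr)W+5\le\Bigl(\frac5{\sqrt2}+\frac1{20}\Bigr)L+5\le3.6L+5.\qquad\blacksquare$$

**Lemma 1:** *If $n>8$, then $W\le(5/\sqrt2)L$ in grid units.*

*Proof:* We distribute the weights over the sides of a polygon no longer than $\partial B$.

*Step 1: Light edges.* Let $\Omega(v)$ be the total weight of the cut edges at $v$. Call $v$ a *leaf* if it has three cut edges, and an *elbow* if it has exactly two and they are perpendicular. Each fact below is proved by finding edges of weight 1. We may assume these have index above five, since otherwise their weight is 1 by definition.

**(a)** *An edge between two turns with different pivots has weight 1.* The second turn is near.

**(b)** *The last cut edge of a leaf has weight 1, so $\Omega\le5$ everywhere.* At that edge, $b$ is the leaf and $b'$ is its neighbor of the same label. This neighbor is a corner of the cell three places back.

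**(c)** *Elbows $u,v$ joined by an uncut edge satisfy $\Omega(u)+\Omega(v)\le7$.* If their cut edges perpendicular to $uv$ lie on opposite sides of $uv$, then (a) applies to both edges. Otherwise a straight cell lies between their turns. Either its plain move has length 1, or it ends at the second elbow and makes the next turn near.

**(d)** *Let a leaf $u$ be joined by an uncut edge to a vertex $v$ with two cut edges. Their five cut edges are consecutive, and belong to them in the order $vuuuv$, $uuuvv$, or $vvuuu$. In the first two cases $\Omega(v)\le3$. In the last two cases $\Omega(u)\le4$.*

To see this, let $vz$ be the other uncut edge at $v$. In the first two cases, at the fifth edge we have $b=v$ and $b'=z$. For $vuuuv$, this uses the early stop in (b). Since $z$ is a corner of the cell five places back, the fifth edge has weight 1.

For $uuuvv$, fact (a) applies to the first edge of $u$. For $vvuuu$, the straight cell before that edge has $b'=u$. As $n>8$, the vertex $u$ is not a corner of the previous five cells, so the sensor moves to $u$ and the next turn is near. In both cases the first and last edges of $u$ have weight 1.

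*Step 2: A taut polygon.* Consider closed curves whose winding number about each vertex $v$ not on the curve is congruent to $g(v)$ modulo 2. This class contains $\partial B$ and is closed under uniform limits. Each member has the inside vertices in its convex hull, so the Arzelà–Ascoli theorem gives a shortest member $P$, of length at most $L$.

Away from grid vertices, $P$ is locally straight. It is thus a cyclic sequence of *visits* to vertices, joined by straight *steps* with no vertex in their interiors.

Suppose $P$ changes direction at a visit to $v$. Cutting the corner slightly shortens $P$, so the new curve leaves the class. Hence $v$ is visited only once, and passing inside the corner gives the wrong parity at $v$. Passing around the outside gives the right parity.

If $P$ reverses direction at a visit, the visits just before and after it are to the same vertex. Unless they are the same visit, both are therefore straight. Repeating this argument shows that $P$ lies in a line.

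Whenever $P$ lies in a line, it contains all inside vertices. These form a row or column of $r$ vertices, with $n=2r+2$ and so $r\ge4$. Then $W\le4r+4\le7(r-1)\le\frac72L$. We may thus assume that $P$ is not in a line and never reverses.

Replace each visit by a small circular arc about its vertex. At a bend, take the outer arc. At straight visits, take semicircles, choosing their sides to give the right parity. The resulting curve has the right parity at every vertex, so it meets every cut edge.

Define the *load* of a visit to $v$ as the total weight of the cut edges at $v$ in the closed sector spanned by its arc. The load is at most $\Omega(v)$. Every cut edge is counted in a load or crossed by a step. A cut edge that is itself a step is counted at both ends of that step. Therefore
$$W\le\sum_{\text{visits}}\text{load}+\sum_{\text{crossings}}\omega-\sum_{\text{steps in }C}\omega. \tag{1}$$

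*Step 3: Sharing the loads.* Give each cut edge of weight 1 a *lead* endpoint, chosen not to be a leaf if possible. If both endpoints are leaves, the edge is the last edge of one and the first edge of the other, and we choose the latter. A lead that is not a leaf has $\Omega\le3$. A lead that is a leaf has $\Omega\le4$, and a turn precedes its first edge.

Call a step *idle* if it is an uncut grid edge. Each visit splits its load equally between its two steps, unless exactly one is idle. In that case the other step takes as much as possible up to a cap, and the idle step takes the rest. The cap is 2 if the other step is a cut edge led by the visited vertex, and $5/2$ otherwise.

We bound the contribution of each step to (1). A step with displacement $(\pm p,\pm q)$, where $p,q\ge1$, crosses $p+q-2$ edges. It contributes at most
$$5+2(p+q-2)\le\tfrac52(p+q)\le\tfrac5{\sqrt2}\sqrt{p^2+q^2}.$$
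A step in $C$ contributes at most $5-2=3$ if its weight is 2, and at most $\frac52+2-1=\frac72$ if its weight is 1.

It remains to consider an idle step $uv$. An endpoint $v$ that is not a leaf gives it at most:

* $1$, if $v$ has at most one cut edge, or if the visit is straight with both steps idle;
* $\Omega(v)/2\le2$, if both steps are idle and perpendicular, in which case a share above 1 forces $v$ to be an elbow;
* $3/2$, if the other step is not idle, and then at most $1$ if $\Omega(v)\le3$.

If neither endpoint is a leaf, this list and (c) bound the total by $7/2$.

Now let $u$ be a leaf. Then $v$ is not a leaf, since $n>6$. The other step at $u$ is not idle, so $u$ gives at most $5/2$, and at most 2 if $\Omega(u)\le4$. We are done if $v$ gives at most 1, which includes the case $vuuuv$. In the case $uuuvv$, fact (d) bounds the total by $2+\frac32$. In the case $vvuuu$, a straight cell precedes the first edge of $u$, so $u$ is not a lead. The total is then at most $\frac32+2$.

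Since $7/2<5/\sqrt2$, every step contributes at most $5/\sqrt2$ times its length. ■

We next compare PCuP with the best algorithm for each input. A *flat arc* is a sequence of consecutive cut edges such that $g$ agrees with the indicator of one half-plane at all vertices within three grid units of these edges. A single edge also counts as a flat arc.

**Theorem 2:** *Under Assumption 1, suppose $C$ can be partitioned into $k$ flat arcs. Without knowing $k$ or the partition, PCuP achieves*
$$N\le N^*+O\Bigl(k\log\frac{2n}k\Bigr),\qquad D\le D^*+O\Bigl(\frac kw\log\frac{2n}k\Bigr),$$
*with absolute implied constants.*

*Proof:* Consider an arc with more than one edge. Perturb its half-plane so that the bounding line has irrational slope and avoids all vertices. After a symmetry of the grid, the inside lies below a line of slope in $(0,1)$.

Discard the first three and last three edges of the arc, and call its remaining vertical edges *rungs*. They occupy consecutive columns, and their heights rise by 0 or 1 from one column to the next. A *ladder* is a maximal set of rungs of one arc at the same height, together with their endpoints. It is *even* or *odd* according to its number of rungs.

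Let $\nu$ be twice the total number of rungs, let $\eta$ be the number of even ladders, and put $\delta=\sqrt2-1$.

*The ideal cost.* Consider the run that gambles exactly at the far turns of $g$. Within an arc the cells advance monotonically. Hence, after the first five cells, $b'$ is never a corner of the previous five.

A straight cell then costs two samples and two units of distance, and it moves the sensor to the opposite label. A turn costs one sample, and distance 1 if near or $1+\delta$ if far. Successive rungs are separated by one straight cell or by two turns.

Pivot labels alternate within an arc. So a turn other than the first is far exactly when an odd number of straight cells separates it from the previous turn. Apart from the ends of the arc, this happens once per even ladder. The run therefore takes $\nu+O(k)$ samples and travels $\nu+\delta\eta+O(k)$.

Any fixed schedule of gambles gives a valid algorithm. Combining this with Lemma 2 below, we obtain
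$$N^*=\nu+O(k),\qquad D^*=\nu+\delta\eta+O(k). \tag{2}$$

*Prediction errors.* Reflect the line of an arc so that it is traversed with $x$ and $y$ increasing. Within successive cells, it meets successive lines $x+y\in\mathbb Z$. The heights of these points form an arithmetic progression with difference in $(0,1)$. Their integer part increases exactly when a horizontal edge is crossed.

Thus any consecutive bits from one arc give a nonempty $\Pi$. A phase that starts in an arc lasts at least to the end of that arc, so there are at most $k+1$ phases.

After $j$ bits of a phase, each vertex of $\Pi$ has rational coordinates with a common denominator at most $j$. Three of these vertices span area at least $1/(2j^3)$. Each error after the first bit at least halves the area, so the phase contains at most $2+3\log_2j$ errors. By concavity, the total number of errors is $M=O(k\log(2n/k))$.

*The cost of PCuP.* After the first turn of an arc, a turn is far exactly when the previous pivot has label $g(a)$. So the first two conditions in Algorithm 1 identify the far turns in all but $O(k+M)$ cells. Each miss blocks gambles in only 99 further cells, and gambles never affect later positions of the sensor. Both costs therefore exceed those of the ideal run by $O(k+M)$. ■

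For the lower bound in (2), fix a run of any valid algorithm. List the endpoints of the initial edge, ending with the sensor's position, and then the sampled vertices in order, omitting repeats. Consecutive entries form a *hop*, and the hops have total length at most $D+1$. A hop is *long* if its length is at least 2, and *short* otherwise. An entry is *stray* if it lies in no ladder.

In the orientation used above, a hop is *regular* for a ladder if it is one of the following, in either direction:

* a unit hop within the ladder;
* a short hop between its lower left corner and the adjacent ladder on the left;
* a short hop between its upper right corner and the adjacent ladder on the right.

A ladder is *disturbed* if it contains an endpoint of a hop that is not regular for it, or the first or last entry.

**Lemma 2:** *Every ladder vertex is listed, so $N\ge\nu-2$. Every even ladder is disturbed. If there are $\chi$ disturbed ladders and $\sigma$ stray entries, and the long hops have total length $\Lambda$, then in grid units*
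$$D\ge\nu+\delta\chi+\frac{\sigma+\Lambda}{12}-3.$$

*Proof:* Let $p$ be a ladder vertex at distance less than 2 from an endpoint of a rung $e$. The edges at $p$ lie where $g$ agrees with the half-plane of $e$. So every cut edge at $p$ is within three places of $e$ on the cycle, and belongs to the same arc. Hence ladders are disjoint, and a short hop can join two ladders only if they are adjacent in one arc.

Flip the label of the lower endpoint of a rung. That vertex joins the outside through the upper endpoint, and its inside neighbors remain connected through the row below. The new labeling is admissible and has a different cut set, so a valid algorithm must observe this vertex. The upper endpoint is symmetric.

Color the grid as a chessboard. A ladder has equally many vertices of each color. If it is undisturbed, each of its vertices meets two hops, and its internal hops join opposite colors. So equally many hops leave it from each color. At least one hop leaves, and hops leave only from the lower left and upper right corners. Hence *both corners are used and have opposite colors*, which forces the ladder to be odd.

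There are $\nu+\sigma-1$ hops. Their total length is $\nu-1$, plus one for each stray entry, plus the excess of each hop over 1. We use these extra amounts to pay $\delta$ for each disturbed ladder.

* A long hop of length $\lambda$ disturbs at most two ladders, and $\lambda-1\ge2\delta+\lambda/12$.
* The short hops at a stray entry disturb at most two ladders, and $1\ge2\delta+1/12$.
* A diagonal hop within a ladder has excess $\delta$ and disturbs one ladder.
* A short hop between ladders joins a rung $\{(x,y),(x,y+1)\}$ to a rung $\{(x+1,y+1),(x+1,y+2)\}$. The unit hop is regular for both ladders. Each diagonal has excess $\delta$ and is regular for one of them.

The first and last entries disturb at most two more ladders, and $2\delta<1$. ■

The excess distance in Theorem 2, including its logarithm, is unavoidable.

**Theorem 3:** *There are constants $c,\ell_0>0$ with the following property. For all integers $J\ge1$ and $\ell\ge\ell_0$, there is a distribution on admissible inputs, each with $n=\Theta(J\ell)$ and a partition into $O(J)$ flat arcs, on which every valid algorithm, even a randomized one, satisfies*
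$$\mathbb E[D-D^*]\ge\frac{cJ\log\ell}w.$$

*Proof:* Place $J$ blocks of $\ell$ columns side by side. In column $x\in\{1,\dots,\ell\}$ of a block, the inside vertices are those with
$$|y|\le10+\lfloor x/(2+\alpha)\rfloor,$$
where the irrational number $\alpha\in(0,1)$ is chosen independently for each block. Start the sensor at the far left, on the axis.

The labeling is admissible. Each sloping or vertical side is a flat arc after $O(1)$ edges are removed at its ends. Away from those ends, the $t$-th level of a sloping side is a ladder with two or three rungs, ending in column $X_t=\lfloor(2+\alpha)t\rfloor$.

To choose $\alpha$, start with the interval $(0/1,1/1)$. Split the current interval $(p/q,p'/q')$ at $(p+p')/(q+q')$, and keep one side by a fair coin. Do this $d=\lfloor\log_2\ell\rfloor-3$ times, and take an irrational point of the final interval.

Since $p'q-pq'=1$, the splitting point is the only fraction in the interval with denominator at most $t=q+q'$. The earlier coins therefore determine $X_1,\dots,X_{t-1}$, and the current coin decides whether level $t$ has two or three rungs. All labels to the left of column $x=X_{t-1}+3$ are independent of this coin. For the $j$-th coin, $j<t\le2^j$, and $t$ increases strictly with $j$. So the coins with $10\le j\le d$ concern distinct complete ladders.

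Fix the algorithm's random choices and one such coin. The first hop to reach or pass column $x$ is independent of the coin. Suppose this hop is short. By symmetry, assume it ends in the upper half-plane. Let $z$ be the vertex in column $x$ that is level with the top row of ladder $t$.

If the hop does not end at $z$, its endpoint is stray for at least one outcome of the coin.

If it ends at $z$, the outcome with three rungs makes the ladder disturbed. Otherwise the upper right corner $z$ would meet the hop from column $x-1$ and, by the proof of Lemma 2, a hop to the next ladder. The lower right corner would then have only one regular hop available, although it needs two.

Thus, with probability at least $1/2$, the coin yields a long hop reaching or passing column $x$, a stray entry in that column, or a disturbed odd ladder ending there. A hop of length $\lambda$ accounts for at most $\lambda$ coins. Hence
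$$\mathbb E[\Lambda+\sigma+\chi-\eta]\ge J(d-9)/2.$$
Lemma 2 and (2) give $\mathbb E[D-D^*]\ge J(d-9)/24-O(J)$, which suffices for large $\ell_0$. ■

Finally, we fix $B$ and refine the grid.

*Assumption 2:* Up to a set of length zero, every point of $\partial B$ whose tangent has rational or infinite slope lies in the interior of a straight segment of $\partial B$.

This holds for boundaries made of finitely many convex or concave arcs. It also holds for all but countably many rotations of any rectifiable Jordan curve, since only countably many tangent directions can carry positive length.

Let $\theta\in[0,\pi/4]$ be the angle between the tangent and the nearest grid axis. Define $h$ on $[0,1]$ by $h(0)=0$, $h(1/r)=1/r$ for even $r$, and $h(1/r)=0$ for odd $r$, with linear interpolation in between.

**Theorem 4:** *Let $B$ satisfy Assumption 2, and let $w\to\infty$ through values satisfying Assumption 1. Then PCuP has $N/N^*\to1$ and $D/D^*\to1$. Moreover,*
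$$\frac Nw\to\int_{\partial B}2\cos\theta\,ds,\qquad D\to\int_{\partial B}\bigl(2+(\sqrt2-1)\,h(\tan\theta)\bigr)\cos\theta\,ds.$$
*The second limit is at most $\frac{11+\sqrt2}{\sqrt{37}}L<2.041L$, with equality in the first inequality when $\tan\theta=1/6$ almost everywhere.*

*Proof:* Parametrize $\partial B$ by arc length as $\gamma(t)$, and fix a large $R$. For almost every $t$, the curve is differentiable at $t$ with $|\gamma'(t)|=1$. Let $\Delta$ be the disk of radius $3R/w$ about such a point $\gamma(t)$.

Since $\gamma$ is injective, for large $w$ it meets $\Delta$ only at parameters $t+s$ with $|s|\le4R/w$. For these parameters,
$$\gamma(t+s)=\gamma(t)+s\gamma'(t)+o(1/w). \tag{3}$$
The curve thus passes across $\Delta$ within a strip of width $o(1/w)$. The two sides of the strip have winding numbers differing by one, and so have opposite labels.

If the tangent slope is irrational, the signed distances from the tangent to distinct vertices of $\Delta$ differ by at least $c(t,R)/w$, where $c(t,R)>0$. Eventually the strip contains at most one such vertex, so a line parallel to the tangent separates the labels in $\Delta$. The same is true inside a straight segment of $\partial B$.

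Call $t$ *good* once this description holds, with the error in (3) and the offset of the line both below $1/w$. By Assumption 2, almost every $t$ is eventually good. So the other parameters have measure $o(1)$.

Cut the curve into $\lceil wL/R\rceil$ equal pieces, and assign each cut edge to one piece that meets it. Only $o(w)$ pieces contain no good parameter, and each piece receives $O(R)$ edges. In every other piece choose a good $t$. By (3), its edges agree, up to $O(1)$ exceptions, with those crossed by an equally long segment of the separating line. After trimming, they form a flat arc. Taking all remaining edges singly gives a partition with
$$k=O(wL/R)+o(w).$$

Consider $X$ columns of a line of slope $m\in[1/(r+1),1/r]$. They contain $j=mX+O(1)$ complete ladders. Each has $r$ or $r+1$ rungs, and together they have $j/m+O(1)$ rungs. The two sizes therefore occur $((r+1)m-1)X+O(1)$ and $(1-rm)X+O(1)$ times. So there are $h(m)X+O(1)$ even ladders, and this also holds for $m=0$.

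A piece of length $s$ spans $ws\cos\theta+O(1)$ columns. Insert these counts into (2), and average over the choice of good parameter in each piece. Then $N^*/w$ and $D^*$ equal the stated integrals up to $O(L/R)+o(1)$.

Since $R$ is arbitrary, they converge to these integrals, and the least possible $k$ is $o(w)$. As $n=O(w)$, Theorem 2 gives the same limits for PCuP.

For $\tan\theta\in[1/(r+1),1/r]$, the distance integrand is $(2+\delta)\cos\theta-\delta r\sin\theta$ when $r$ is odd, which is decreasing. When $r$ is even it is $(2-\delta)\cos\theta+\delta(r+1)\sin\theta$, which is increasing because $\tan\theta\le1/2<3\delta/(2-\delta)$.

Its maximum is thus the largest value of $(2r+\delta)/\sqrt{r^2+1}$ over even $r$. This expression is unimodal with its peak at $2/\delta\in(4,6)$. Its squares at $r=4$ and $r=6$ are $4.1646\ldots$ and $4.1652\ldots$, so the maximum is at $r=6$. ■

## IV. Examples

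The values in this section are calculated rather than simulated. Table I gives limiting costs per unit length, in grid units, along a straight side. For CuP we take the version that probes the nearer corner first. Along a flat arc it makes plain moves, so its sample count and its distance are both $\nu+\eta$ to first order.

**TABLE I. Limiting costs per unit boundary length**

| Slope | CuP samples and distance | PCuP samples (optimal) | PCuP distance (optimal) |
|---|---|---|---|
| 0 | 2.000 | 2.000 | 2.000 |
| 1/6 | 2.137 | 1.973 | 2.041 |
| 1/3 | 1.897 | 1.897 | 1.897 |
| 1/2 | 2.236 | 1.789 | 1.974 |
| 1 | 1.414 | 1.414 | 1.414 |

Boundaries that oscillate at the grid scale behave differently. Consider the comb with columns $1\le x\le X$ whose inside is $|y|\le10$ for even $x$ and $|y|\le10+j$ for odd $x$.

For $j=2$, there are $6X+O(1)$ cut edges, and a zigzag boundary of length $2\sqrt2X+O(1)$ produces the labeling. The ratio tends to $3/\sqrt2$, the constant found in [10]. The inequality $|C|\le2wL$ of [1, Lemma 1], on which the proof of the $4L$ bound rests, therefore fails. Our proofs do not use it.

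For $j=1$, a boundary of length $2X+O(1)$ suffices. Every endpoint of a vertical cut edge must be observed, since flipping it preserves admissibility. Give those with $|y|=11$ the value $\delta$, and the others the value 1. The distance between any two is at least the sum of their values, except along the $2X$ vertical cut edges, where it is smaller by $\delta$. Summing along a path through them gives
$$D^*\ge2X\bigl(2(1+\delta)-\delta\bigr)-O(1)=(1+\sqrt2)L-O(1).$$
So no valid algorithm can replace the coefficient $3.6$ in Theorem 1 by one below $1+\sqrt2$.

## V. Conclusion

For closed boundaries with exact labels, under Assumptions 1 and 2, one algorithm minimizes both samples and distance to first order. Under Assumption 1 alone, its excess distance has the best possible order in terms of $n$ and $k$.

The best coefficient of $L$ over all rectifiable boundaries remains open between $1+\sqrt2$ and $3.6$. Because of its additive term, Theorem 1 improves on $4L$ only when $L>12.5/w$. We have not shown that the excess number of samples is optimal, and we have not treated noisy labels or boundaries that leave the sampling region.
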